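# LOWER BOUNDS FOR THE ROOT TABLE OF HEIGHT-RESTRICTED SEARCH TREES

Claude

*Autonomous unpublished manuscript*

*Binary search trees, dynamic programming, lower bounds, encodings*

Wessner [11] and Itai [5], extending a method of Knuth [8], showed how to find an optimal binary search tree with \(n\) keys and height at most \(L\) in time \(O(Ln^2)\). The method fills a table with an optimal root for every interval of keys and every height limit. Its speed comes from a monotonicity theorem, which confines each root to a window between two roots found earlier. Faster algorithms are known when all searches are unsuccessful [9], and when \(L\) is within a constant of the least possible height \(h=\lceil\log(n+1)\rceil\) [1]. (Logarithms are to base 2.) The whole table depends on only \(2n+1\) weights, so one might hope for a stronger theorem that supplies almost all entries without any comparison. We show that the table is indeed very redundant, and that this hope nevertheless fails.

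For infinitely many \(n\) and all \(L\) with \(7h\le L\le n\), Theorem 1 gives weights for which each of \(\Omega(Ln^2)\) entries can be changed without changing any other entry. It also shows that \(\Omega(Ln^2)\) comparisons of candidate roots are needed to determine the table, provided that each comparison involves a candidate in the window. This matches Wessner's algorithm. It is not a time bound for finding a single tree. Theorem 2 shows that for \(h\le L\le n\) the table holds only \(\Theta(n\log n)\) bits. Wessner pointed out that his algorithm yields optimal trees for all \(K=L-h+1\) limits at once. For \(K\ge2\) we show that \(\Theta(n\log K)\) bits are necessary and sufficient to store such trees.

We know of no earlier lower bounds of these kinds for the table. The best earlier bound we know on the number of tables is \(2^{O(n^2)}\), obtained by counting the cells of a hyperplane arrangement [6, Lemma 2.1]. The closest precedent is Fredman's result [4] that sorting \(X+Y\) needs \(\Omega(n^2)\) comparisons although it has only \(n^{O(n)}\) outcomes. Perturbing a degenerate input is a standard adversary method [3], and Klawe and Mumey [7] relate alphabetic trees with nearly equal weights to selection and sorting. Our upper bounds adapt Chow's argument for threshold functions [2] and the flow formulation of dynamic programming [10].

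The keys \(1,\dots,n\) have weights \(p_1,\dots,p_n\), and the leaves \(0,\dots,n\) have weights \(q_0,\dots,q_n\). Together these form a vector \(w\), nonnegative unless stated otherwise. The root has level 0. The *depth* of a leaf is its level, the depth of a key is its level plus one, and the height is the largest depth.

The *subproblem* \((i,j,v)\), where \(v\le L\), asks for a cheapest tree of height at most \(v\) on the leaves \(i,\dots,j\) and the keys between them. It is *feasible* if \(j-i+1\le2^v\). A tree \(T\) costs \(w\cdot d(T)\), where \(d(T)\) lists the depths and is zero outside the subproblem. Let \(c(i,j,v)\) be the least cost, infinite if there is no tree, and let \(W(i,j)\) be the total weight. The best tree whose root is the *candidate* \(k\) costs

\[
f(i,j,v,k)=W(i,j)+c(i,k-1,v-1)+c(k,j,v-1),\qquad i<k\le j .
\]

The *root table* lists the set \(R(i,j,v)\) of optimal candidates for each feasible subproblem with \(i<j\). When each set has a single member \(r(i,j,v)\), Wessner's theorem says that

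\[
r(i,j-1,v)\le r(i,j,v)\le r(i+1,j,v)\qquad(j-i\ge2).
\]

We call this range the *window*. A *comparison* reports whether \(f(i,j,v,k)\) is less than, equal to or greater than \(f(i,j,v,k')\). It is a *window comparison* if at least one of \(k,k'\) lies in the window. Wessner's algorithm makes \(O(Ln^2)\) comparisons, all of this kind.

We picture trees as tilings. Fix an integer \(D\), give the root the interval \([0,2^D]\), and halve the interval at each internal node. A node at level \(e\) then has *width* \(2^{D-e}\). The leaves tile \([0,2^D]\) by intervals whose widths are powers of two and whose endpoints are multiples of their widths. Every such tiling comes from exactly one tree. The *position* of a key is the point between its two neighbouring leaves. A key at position \(z\) has depth \(D-\operatorname{val}(z)\), where \(\operatorname{val}(z)\) is the exponent of 2 in \(z\).

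A *base* is a weight vector with zero key weights and nonnegative integer leaf weights that meets the following conditions. Each maximal run of zero leaves, called a *block*, lies between two leaves of different weights. The lighter of these is the block's *host*, and no host touches two blocks. A tree is *natural* if

- each block is the leaf set of a subtree whose sibling is its host, and
- each leaf of base weight \(q>0\) has width in \([q/4,q/2]\), where a host is measured together with its block.

Thus weights 3, 4 and 6 allow the widths \(\{1\}\), \(\{1,2\}\) and \(\{2\}\), respectively. A real vector is *near* the base if their \(\ell_1\) distance is less than \(1/(2n)\).

**Lemma 1.** If there is a natural tree of height at most \(v\), then for weights near the base every optimal tree of height at most \(v\) is natural.

**Proof.** Base costs are integers, and the perturbation changes each by less than \(1/2\). So it suffices to consider the base itself.

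Delete each maximal subtree of zero leaves, letting its sibling take the parent's place. The cost falls by the sum of the weights of these siblings. Each sibling contains a neighbour of the block concerned. Hence the cost falls by at least the total weight of the hosts, with equality exactly when the first condition holds.

The widths \(u\) of the remaining leaves sum to \(2^D\). The remaining cost is therefore a constant plus \(\sum(4u-q\log u)\). Doubling \(u\) changes its term by \(4u-q\), so among powers of two the term is least exactly when \(q/4\le u\le q/2\). The natural trees are thus precisely those that attain both bounds. ∎

A *gadget* is three consecutive leaves of base weights \(4,4,6\). In a natural tree, a gadget that starts at an even position has widths \(1,1,2\) (*closed*) or \(2,2,2\) (*open*).

A *chain* is a run of \(m=2^b\) leaves separated by keys of weight zero. Its leaf weights \(a_1,\dots,a_m>0\), read from one end, satisfy \(a_t>2n\sum_{t'>t}a_{t'}\). Chains will make the costs depend on the height limit.

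**Lemma 2.** (a) For \(u\ge b\), a chain has a unique optimal tree of height at most \(u\). Let \(S(u)\) be its vector of leaf depths, and put \(E_u=S(u-1)-S(u)\). Then \(E_u=0\) for \(u\ge m\). For \(b<u<m\), the first nonzero entry of \(E_u\) is positive, and its index is at least \(u-b\) and increases strictly with \(u\). Consequently \(a\cdot E_u\) decreases strictly for \(b<u\le m\).

(b) Let \(T\) contain a chain and be cheapest among the trees of height at most \(v\) with a given root outside the chain. If the first \(t\) leaves of the chain have depth less than \(v\), then \(t<2v\).

**Proof.** (a) By the choice of weights, \(S(u)\) is the lexicographically least feasible depth vector. For \(t<m\), such a vector can begin with \(1,2,\dots,t\) exactly when \(t+\lceil\log(m-t)\rceil\le u\). Let \(\tau(u)\) be the largest such \(t\). The left side grows in steps of 0 or 1 from \(b\) to \(m-1\). So for \(b<u<m\) we have
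\[
\tau(u)>\tau(u-1)\ge u-1-b,
\]
and \(S(u-1)\) first differs from \(S(u)\) at index \(\tau(u-1)+1\), where it is larger. For \(u\ge m\) neither limit excludes any tree. Finally, \(E_u-E_{u+1}\) has a positive first nonzero entry, and all its entries are integers of size at most \(2n\). This gives the last claim.

(b) Suppose that chain leaves \(e\) and \(e+1\) are siblings and \(e+2\le t\). Give leaf \(e\) the interval of their parent, and let leaves \(e+1\) and \(e+2\) share the old interval of leaf \(e+2\). This keeps the root, respects the height limit and lowers the cost. So no two of the first \(t-1\) leaves are siblings.

Such a run has at most two leaves on each level. Otherwise the sibling subtree of the middle one of three would lie within the run, and the run would contain two sibling leaves. Hence \(t-1\le2(v-1)\). ∎

We now build the example for Theorem 1. We first create a tie between two roots in each of \(\Omega(Ln^2)\) subproblems. The cost difference in each tie is a sum of three terms that can be adjusted separately. The main work is to prove that no other tie is visible to a window comparison.

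Let \(h\) be large, and put
\[
N=2^h,\qquad g=N/2^{13},\qquad M=N-168g-1 .
\]
The base has three parts. The *left wing* consists of gadgets numbered \(1,\dots,20g\), then a block of \(g\) leaves, then its host of weight 4. The *core* consists of \(M\) leaves of weight 3. The *right wing* is the mirror image of the left. This gives \(n=N-46g\), so \(h=\lceil\log(n+1)\rceil\). We take \(D=h\).

**Lemma 3.** For weights near this base, every optimal root of a feasible subproblem that contains the core is a *core key*, that is, a key between two core leaves.

**Proof.** The subproblem has more than \(N/2\) and at most \(N\) leaves. So \(v\ge h\), and some feasible tree has base cost at most \(hW\), where \(W\) is the total base weight. Any tree has base cost \(hW-\sum q\log u\), where \(u\) is now the width of each leaf alone.

If the root is not a core key, the \(M\ge3N/4\) core leaves have total width at most \(N/2\). By concavity they contribute at most \(3M\log(N/(2M))<-1.3N\) to the sum. The other leaves number at most \(N/64\), and they contribute at most
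\[
6\sum\log(1+u)\le6(N/64)\log65<0.6N .
\]
The base cost exceeds \(hW+0.7N\), so the tree is not optimal. ∎

Number the core keys \(1,\dots,M-1\). All other keys have weight zero until the last step of the construction, and we omit their coordinates.

If all core leaves have width 1 and the core starts at position \(s\), we call \(s\) the *offset*. Core key \(k\) then has depth \(z_s(k)=h-\operatorname{val}(s+k)\). Offsets lie between 0 and \(N-M<N/4\). Let \(\pi_s\) be the vector with \(+1\) at core key \(N/4-s\) and \(-1\) at core key \(N/2-s\). Then

\[
\pi_s\cdot z_{s'}=\operatorname{val}(N/2+s'-s)-\operatorname{val}(N/4+s'-s)=
\begin{cases}1&s'=s,\\0&s'\ne s.\end{cases}\tag{1}
\]

Obtain \(w^0\) from the base by three changes.

- Turn the two blocks into mirror-image chains.
- Add \(\theta_l\) to the outermost leaf of gadget \(l\) in each wing, where \(\theta_1>\dots>\theta_{20g}>0\).
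- Give the core keys the weights \(\eta\sum\pi_s\), where \(\eta>0\) and the sum is over offsets \(s\equiv2,3\pmod4\).

Make the changes so small that \(w^0\) is near the base, and then make \(\eta\) so small that \(\max|p_k|<\min q_i\). Some key weights are negative, which will be corrected at the end.

Call a triple \(x=(l,s,v)\) *special* if
\[
4g<l\le5g,\qquad 84g\le s<88g,\quad 4\mid s,\qquad 6h\le v\le\min(L,g).
\]
We identify it with the subproblem \((i,j,v)\) given by
\[
i=l+40g-s/2,\qquad n-j=l-44g+s/2. \tag{2}
\]
These subproblems are distinct, and for \(7h\le L\le n\) there are \(\Omega(Ln^2)\) of them.

Subproblem \(x\) contains both copies of gadget \(l\). We define two natural trees for it. In both, all leaves farther out than the gadgets \(l\) have width 2, all gadgets of larger index are closed, and the chains have their optimal shapes. The remaining choices are as follows.

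| | left gadget \(l\) | left host width | offset | right host width | right gadget \(l\) |
|---|---|---|---|---|---|
| \(T_x\) | closed | 2 | \(s\) | 1 | open |
| \(T'_x\) | open | 1 | \(s+1\) | 2 | closed |

In \(T_x\) the left wing has width \(2(3l-3-i)+4(20g-l+1)+2=s\), and the right wing likewise has width \(168g+1-s\). So both rows describe tilings of \([0,N]\). Their roots are the core keys \(N/2-s\) and \(N/2-s-1\).

These are exactly the optimal trees for \(x\) under \(w^0\). Indeed, an optimal tree is natural by Lemma 1. Since \(M\) is odd, exactly one host has width 2, and this fixes the number of open gadgets. By symmetry the chains cost the same whichever host it is. The gadgets cost least when those of index below \(l\) and one copy of gadget \(l\) are open. That leaves four trees, with offsets \(s-1,s,s+1,s+2\). By (1), their core keys cost \(\eta,0,0,\eta\).

Put \(\varphi_x=d(T_x)-d(T'_x)\). On the core keys it equals \(z_s-z_{s+1}\), and on the core leaves it is zero. In the left wing it is \(+1\) on the first two leaves of gadget \(l\), \(-1\) on the host, \(-(\mathbf 1+E_{v-h})\) on the chain, and zero elsewhere. In the right wing it has the mirror-image entries with the opposite sign.

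Let \(\Phi\) be the span of all the \(\varphi_x\), so that \(w^0\in\Phi^\perp\). There are only finitely many differences of depth vectors. We may therefore choose \(w^*\in\Phi^\perp\), arbitrarily close to \(w^0\), such that

\[
w^*\cdot d(T)=w^*\cdot d(T')\quad\text{implies}\quad d(T)-d(T')\in\Phi. \tag{3}
\]

We take it close enough to preserve all the strict inequalities above. In particular, \(T_x\) and \(T'_x\) are still exactly the optimal trees for \(x\).

**Lemma 4.** Suppose that two candidates of a subproblem \((i,j,v)\) have the same finite cost under \(w^*\). Then the subproblem contains a leaf of each wing. If one candidate is a core key, then the subproblem is a special \(x\), and the candidates are the roots of \(T_x\) and \(T'_x\).

**Proof.** Let \(T,T'\) be best trees with these roots, and put \(\psi=d(T)-d(T')\). By (3), \(\psi\) is a linear combination of the \(\varphi_x\). Leaf depths determine a tree, so \(\psi\) is nonzero on some leaf. That leaf lies in a wing, and \(\psi\) is also nonzero on its mirror image. This proves the first assertion.

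Let \(\lambda_l\), \(\mu_s\) and \(\nu_{v'}\) be the sums of the coefficients of the combination over the triples with first entry \(l\), second entry \(s\) and third entry \(v'\), respectively. Then
\[
\sum_l\lambda_l=\sum_s\mu_s=\sum_{v'}\nu_{v'}=:\sigma .
\]
Call core keys \(2t-1\) and \(2t\) *pair \(t\)*, for \(1\le t\le(M-1)/2\). Since every special \(s\) is even,

\[
\psi(2t-1)=-\psi(2t)=\sum_s\mu_s\operatorname{val}(s+2t)=:Y(t). \tag{4}
\]

Since \(4\mid s\), we have \(Y(t)=\sigma\) for odd \(t\). By (1),

\[
\mu_s=\pi_s\cdot\psi=Y(N/4-s/2)-Y(N/8-s/2). \tag{5}
\]

**Step 1. The two roots form a pair.** In any tree, one key of a pair is the parent of the leaf between them and has the same depth as that leaf. The other key has smaller depth. The leaf has the same depth in \(T\) and \(T'\), and by (4) the two key depths have the same sum in both trees. So the smaller depth in each pair is the same in both trees. One root is a core key and has depth 1, so the other root is its partner.

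Each core leaf has the same width in both trees. Hence the core in \(T'\) is the core in \(T\) translated by some \(\delta\ne0\). Exchanging the trees if necessary, assume \(\delta>0\). Then \(\delta\) is the width of the leaf between the two roots, and so is a power of two. The width of every core leaf divides \(\delta\). Every multiple of \(\delta\) strictly inside the core is therefore the position of a core key.

The keys at these multiples are exactly the core keys whose depth changes. By (4) they form whole pairs, which we call *active*, and these pairs partition a run of consecutive multiples of \(\delta\). In \(T\), the right key of the root pair is at \(N/2\). Hence the right keys of the active pairs are at positions \(2\delta e\), with \(e\) running through consecutive integers. Such a pair has
\[
Y=1+\operatorname{val}(e), \tag{6}
\]
and every other pair has \(Y=0\).

**Step 2. The roots are core keys \(N/2-s\) and \(N/2-s-1\) for a special \(s\), and \(\sigma=1\).** For \(1\le t\le N/4\), the numbers \(s+2t\) comprise \(N/2\) and one member of every other even residue class modulo \(N/2\). The sum of their valuations is thus positive and independent of \(s\). So \(\sum_{t\le N/4}Y(t)\) equals \(\sigma\) times a positive number.

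If \(\sigma\le0\), then \(Y(t)=0\) for all \(t\le N/4\), because \(Y\ge0\). By (5) and (4), \(Y\) then vanishes everywhere, although the root pair is active. Hence \(\sigma>0\).

All odd-numbered pairs are therefore active and have the same value of \(Y\). By (6), consecutive active pairs have different values. Since the number of pairs is odd, it follows that all pairs are active. Thus \(Y(t)=1+\operatorname{val}(t+t_0)\) for some integer \(t_0\).

By (5), \(\mu_s\ne0\) now requires \(s/2\equiv t_0\pmod{N/8}\), which holds for at most one special \(s\). For that \(s\), (4) gives \(Y(t)=\sigma\operatorname{val}(s+2t)\). Comparing least values gives \(\sigma=1\). By (6), \(Y\) is largest at the root pair, so this pair has \(s+2t=N/2\).

**Step 3. The trees are natural.** As \(\sigma=1\), some \(\lambda_l\) is nonzero. The subproblem therefore contains gadgets \(5g,\dots,20g\) and the chain of each wing.

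For special heights \(v'\), Lemma 2(a) shows that the first \(4h\) entries of \(E_{v'-h}\) vanish. So \(\psi=-1\) on the first \(4h\) leaves of the left chain, and these leaves have depth less than \(v\) in \(T\). Lemma 2(b) gives \(v>2h\). This leaves room for a chain whose subtree is rooted at level \(h+1\).

In either wing, the gadget leaves of the subproblem have total width at most \(80g\) when all complete gadgets are closed, and at least \(90g\) when all are open. Every even width in between can be attained. The roots found in Step 2 call for the widths \(s-2\) and \(168g-s\) in \(T\), and \(s\) and \(168g-s-2\) in \(T'\). All four lie in this range. Lemma 1, with \(D=h-1\), thus applies to both subtrees of each root. So \(T\) and \(T'\) are natural, and parity forces the host widths shown in the table.

**Step 4. The subproblem is special.** On the left chain we now have \(\psi=-(\mathbf 1+E_{v-h})\). Hence
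\[
E_{v-h}=\sum_{v'}\nu_{v'}E_{v'-h},\qquad \sum_{v'}\nu_{v'}=1 .
\]
The nonzero vectors \(E_u\) are linearly independent by Lemma 2(a), so \(v\) is a special height.

Within a wing, the open gadgets are the complete gadgets of least index. Otherwise exchanging the states of two gadgets would lower the cost. On the left, \(T'\) has one more open gadget than \(T\), say gadget \(l\). Since \(\psi\in\Phi\), we have \(4g<l\le5g\), and the right gadget \(l\) changes in the opposite way. All leaves farther out than the gadgets \(l\) have width 2, and the gadgets of larger index are closed. The widths of the wings now force (2). ∎

**Theorem 1.** For all large \(h\) there is an \(n\) with \(\lceil\log(n+1)\rceil=h\) for which the following holds whenever \(7h\le L\le n\). There are a set \(X\) of \(\Omega(Ln^2)\) subproblems and positive weight vectors \(w\) and \(w_x\), \(x\in X\), all having unique optimal roots, such that

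(a) the root tables of \(w\) and \(w_x\) differ in entry \(x\) and nowhere else;

(b) every window comparison for \(w\) in a subproblem other than \(x\) has the same outcome under \(w_x\).

Consequently, any algorithm that determines the root table, and learns about the weights only through window comparisons, makes \(\Omega(Ln^2)\) comparisons on \(w\).

**Proof.** Let \(X\) be the set of special triples. We choose vectors \(U_l,Z_s,C_v\) whose inner product with \(\varphi_y\) is 1 if the triple \(y\) has, respectively, first entry \(l\), second entry \(s\) or third entry \(v\), and is 0 otherwise.

For \(U_l\) take the unit vector at the first leaf of the left gadget \(l\). For \(Z_s\) take \(\pi_s\). The vectors \(C_v\) can be chosen on the left chain, because the special vectors \(\mathbf 1+E_{v-h}\) are linearly independent. This independence holds because the \(E_{v-h}\) are independent and have first entry zero.

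For \(x=(l,s,v)\) and small \(\varepsilon>0\), put
\[
w=w^*+\varepsilon\sum_{4g<l'\le5g}U_{l'},\qquad w_x=w-\tfrac25\varepsilon\,(U_l+Z_s+C_v).
\]
Then, for \(y\in X\),

\[
w\cdot\varphi_y=\varepsilon,\qquad w_x\cdot\varphi_x=-\varepsilon/5,\qquad w_x\cdot\varphi_y\ge\varepsilon/5\quad(y\ne x). \tag{7}
\]

If \(\varepsilon\) is small enough, any two trees with different costs under \(w^*\) keep their order under all these vectors. So we need only consider candidates that have the same finite cost under \(w^*\).

By Lemma 4, their subproblem \((i,j,v)\) reaches both wings. Lemma 3 then applies to it, and also to \((i,j-1,v)\) and \((i+1,j,v)\). Hence its optimal roots under \(w^*\), and all candidates in its window under \(w\), are core keys. By Lemma 4, a tie involving any of these is the tie between \(T_y\) and \(T'_y\) for a special \(y\). Now (7) gives uniqueness of the roots, (a) and (b).

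It remains to make the weights positive. Choose \(\gamma\) with \(\max|p_k|<\gamma<\min q_i\) for all our vectors. Add \(\gamma\) to all \(n\) key weights and subtract it from all leaf weights. In a tree with \(j-i\) keys, the sum of the leaf depths exceeds the sum of the key depths by \(j-i\). All trees for a subproblem thus change cost by the same amount, and no root or comparison is affected.

Finally, suppose that an algorithm run on \(w\) makes no comparison in subproblem \(x\). By (b) it receives the same answers on \(w_x\), and by (a) its output is wrong for one of the two. ∎

Part (a) is independent of any model of computation. It says that no valid rule can deduce any of these \(\Omega(Ln^2)\) roots, even from all the other roots together. The next theorem shows that the number of possible tables is nevertheless small.

**Theorem 2.** Let \(n\) be large, \(h\le L\le n\) and \(K=L-h+1\).

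(a) The number of distinct root tables is \(2^{\Theta(n\log n)}\).

(b) Let \(K\ge2\). For any weights there is a string of \(O(n\log K)\) bits from which an optimal tree on all \(n\) keys can be recovered for every limit \(h,\dots,L\). The recovery takes polynomial time and does not use the weights. Any encoding from which such trees can be recovered needs \(\Omega(n\log K)\) bits in the worst case.

Both lower bounds hold even when all key weights are zero.

**Proof.** We begin with the upper bounds. Let \(Q\) be a list of feasible subproblems, with repetitions allowed. Choose an optimal tree for each, and let \(A\) be the sum of their depth vectors. Any other choice of feasible trees with sum \(A\) has the same total cost \(w\cdot A\), so it too consists of optimal trees.

For (a), list every feasible subproblem with \(i<j\) exactly \(n\) times, and choose the trees so that every optimal root occurs. If two weight vectors give the same \(A\), the trees chosen for each are optimal for the other, so their tables agree. The entries of \(A\) are integers between 0 and \(n^5\). There are thus at most \((n^5+1)^{2n+1}\) tables.

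For (b), list the \(K\) subproblems \((0,n,v)\). Write a depth vector in symmetric order, and replace each entry after the first by its difference from the preceding one. The absolute values then sum to at most \(6n\). Indeed, a traversal crosses each of the \(2n\) edges twice, and the extra unit in the key depths contributes at most \(2n\). For \(A\) the corresponding sum is at most \(6Kn\). By concavity of the logarithm, self-delimiting binary codes for these \(2n+1\) integers take \(O(n\log K)\) bits.

To decode, solve the following linear system. It has a variable \(y(i,j,v,k)\ge0\) for each candidate of finite cost. For each feasible subproblem with \(i<j\), the sum of its variables must equal its multiplicity in \(Q\) plus the sum of the variables that have it as a child. We also require \(\sum y(i,j,v,k)\chi_{ij}=A\), where \(\chi_{ij}\) is the indicator vector of the leaves \(i,\dots,j\) and the keys between them.

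The system does not involve \(w\), and the chosen trees give a solution. Every solution satisfies
\[
\sum y(i,j,v,k)\bigl(f(i,j,v,k)-c(i,j,v)\bigr)=w\cdot A-\sum_{x\in Q}c(x)=0 .
\]
All terms on the left are nonnegative, so every positive variable names an optimal root. Following positive variables downward produces the required trees.

For the lower bound in (a), let \(P\) be the largest power of two with \(5P\le n+1\). Take \(P\) gadgets followed by leaves of weight 6, and add distinct small amounts to the first leaves of the gadgets. Put \(2^D=8P\), so that \(D\le h\).

For \(0\le t\le P\), consider the subproblem with limit \(L\) that consists of the gadgets and the next \(2P-t\) leaves. Its natural trees are those with exactly \(t\) open gadgets. By Lemma 1, its optimal tree opens the \(t\) gadgets with the largest additions. The table therefore determines the order of the additions, and there are at least \(P!\) tables.

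For the lower bound in (b) we distinguish two cases.

**Case 1.** \(2\le K\le6\). Fix a tree of height at most \(h\) with \(\lceil2(n+1)/3\rceil\) leaves, and split any \(\lfloor(n+1)/3\rfloor\) of its leaves in two. This gives \(2^{\Omega(n)}\) trees of height at most \(h+1\). By Lemma 1 with \(D=h+1\), each is the unique optimum for limit \(h+1\) when every leaf weighs three times its width.

**Case 2.** \(K\ge7\). Let \(J\ge4\) be the largest power of two not exceeding \(\min(K-3,n^{1/3})\). Put \(B=2^h/(16J)\) and \(D=h\). The base consists, from left to right, of

- \(JB\) ordinary gadgets;
- \(J\) large gadgets, each made of a leaf of weight \(6B\), a block of \(B\) leaves, and two leaves of weight \(4B\);
- a leaf of weight \(6JB\), a block that brings the number of leaves to \(n+1\), and a leaf of weight \(12JB\).

In a natural tree, the two leaves of weight \(4B\) in a large gadget both have width \(B\) (closed) or both have width \(2B\) (open). If \(\alpha\) ordinary and \(\beta\) large gadgets are open, the widths sum to \(2^h\) exactly when \(\alpha+B\beta=JB\). Every such choice gives a tiling. The blocks fit under any limit \(v\ge h+4\), so Lemma 1 applies for these limits.

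Turn the blocks of the large gadgets into identical chains with a very small weight vector \(a\). The root of such a chain is at level \(\log(16J)\) when its gadget is open, and one level deeper when it is closed. Under limit \(v\), opening the gadget therefore saves
\[
\Gamma(v)=a\cdot(\mathbf 1+E_{v-h+\log B})
\]
on the chain. Put \(v_t=h+3+t\) for \(1\le t<J\). These limits are at most \(L\), and \(\Gamma(v_t)\) decreases strictly by Lemma 2(a), since \(J+2+\log B\le B\) for large \(n\). Choose small numbers
\[
\theta_1>\Gamma(v_1)/B>\theta_2>\dots>\Gamma(v_{J-1})/B>\theta_J>0 .
\]

Divide the ordinary gadgets arbitrarily into classes \(1,\dots,J\) of size \(B\), and add \(\theta_t\) to the first leaf of each gadget in class \(t\). Since \(\beta=J-\alpha/B\), a natural tree with optimal chains costs a constant, depending on \(v\), minus
\[
\sum\bigl(\theta-\Gamma(v)/B\bigr),
\]
where the sum is over the open ordinary gadgets and \(\theta\) is the gadget's addition. Hence every optimal tree for limit \(v_t\) opens exactly the classes \(1,\dots,t\).

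Any family of optimal trees thus determines the division into classes. The number of divisions is
\[
(JB)!/(B!)^J\ge(J/3)^{JB}=2^{\Omega(n\log K)},
\]
because \(JB>n/16\) and \(\log J=\Omega(\log K)\). ∎

Some restriction on the tests is necessary in Theorem 1. Kane, Lovett and Moran [6, Corollary 1.9] show that the signs of a set \(H\) of integer linear forms in \(d\) variables, with coefficients of absolute value at most \(C\), can be found by a linear decision tree of depth \(O(d\log(dC)\log|H|)\). Applied to the \(2^{O(n)}\) differences of depth vectors, this determines the root table with \(O(n^2\log n)\) linear tests for every \(L\). For \(L=n\), Theorem 1 therefore separates window comparisons from general linear tests by a factor of order \(n/\log n\). We have not settled whether comparisons between two candidates that both lie outside the window can help.
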